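\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pp}{Proposition}
\newtheorem{as}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\Large\bf Root-$n$ Maximum Score Estimation under Unrestricted Heteroskedasticity: A Threshold at $\sqrt n$ Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave surrogates for the maximum score are known to give root-$n$ normal estimators under a single-index restriction, which excludes general heteroskedasticity. We show that many regressors can take the place of this restriction. Suppose that the errors are conditionally symmetric and the number $d$ of regressors satisfies $\sqrt n\ll d\ll n$. For all coefficient vectors outside a set of vanishing Gaussian measure, the unmodified surrogate estimator is then root-$n$ normal, with valid sandwich standard errors, in all but a vanishing fraction of its coordinates. The heteroskedasticity is unrestricted, and the regressors may be discrete and non-elliptical. The result also covers multinomial choice and panels with fixed effects. In a Gaussian benchmark, the optimal rate per coefficient is exactly $n^{-1/2}\max\{1,(n/d^2)^{1/10}\}$, so no estimator is root-$n$ consistent when $d\ll\sqrt n$. We also prove that symmetry cannot be weakened to a median restriction, and that neither exceptional set can be removed.
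\end{abstract}

\section{Introduction}

The appeal of the maximum score method (Manski, 1975, 1985, 1987) lies in what it leaves unrestricted: the heteroskedasticity in a cross section, and the fixed effects in a panel. This robustness is costly. The estimator converges at the cube-root rate (Kim and Pollard, 1990), and smoothing improves the rate without reaching root-$n$ (Horowitz, 1992). The semiparametric information is zero in the cross section (Chamberlain, 1986), and it is zero in two-period panels unless the errors are logistic (Chamberlain, 2010). Conditional symmetry appears to be of no help, because it generates the same choice probabilities as the median restriction (Manski, 1988; Khan, 2013). With a growing number $d$ of regressors, the worst-case Euclidean error is at least of order $(d/n)^{1/3}$, against the parametric $(d/n)^{1/2}$ (Mukherjee, Banerjee, and Ritov, 2021).

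Liu, Liu, Sasaki, and Wan (2026) ask when a strictly concave surrogate score restores standard asymptotics. Their primitive answer has two parts. The choice probability should depend on the regressors $X$ only through the index $X'b_0$, and $\E[X|X'b_0]$ should be linear. These conditions also underlie Ruud (1983), Li and Duan (1989), and Chang, Park, and Yan (2025). The first gives up the robustness for which the maximum score was designed. It generally fails as soon as the error scale depends on one regressor, or a fixed effect is correlated with the regressors.

This paper shows that the robustness can be kept when there are many regressors, and determines how many are needed. We fix the distribution of the regressors and the unobservables first, and then study a typical coefficient vector. There are three findings.

First, the surrogate estimator itself is root-$n$ normal when $\sqrt n\ll d\ll n$ (Theorems \ref{thm:valid} and \ref{thm:normal}). It suffices that the errors be conditionally symmetric or, in panel and multinomial models, exchangeable. Their distribution may depend on $X$ in any measurable way. In particular, logit, probit, and conditional logit with robust standard errors give valid inference on all but a vanishing fraction of the normalized coefficients.

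Second, the threshold $d\asymp\sqrt n$ applies to all estimators (Theorem \ref{thm:rate}). For binary choice with Gaussian regressors and $7\le d\ll n$, the optimal rate per coefficient is
\begin{equation}\label{eq:rho}
\rho_n=n^{-1/2}\max\big\{1,(n/d^2)^{1/10}\big\}.
\end{equation}

Third, the qualifications in the first finding are necessary (Theorem \ref{thm:necessary}). When $d\ll n$, no estimator attains the root-$n$ rate under the median restriction alone, or at every coefficient vector, or for a coordinate named in advance. Thus symmetry is strictly more informative than the median restriction at typical coefficients, although the two are observationally equivalent at any given one.

Two earlier ideas are closest to ours. The first is that most projections of a high-dimensional vector are nearly Gaussian (Diaconis and Freedman, 1984) and have nearly linear conditional means (Hall and Li, 1993; Leeb, 2013; Steinberger and Leeb, 2018). That work motivates the linearity condition \emph{within} an index model, whereas our concern is to dispense with the index model. Our condition on the regressors is adapted from Bobkov, Chistyakov, and G\"otze (2020). The second idea is the special regressor of Lewbel (2000) and Honor\'e and Lewbel (2002), a known regressor excluded from the error distribution. Chen, Khan, and Tang (2016) show that such a regressor yields positive information under symmetry but not under the median restriction. We assume no exclusion restriction. In effect, a typical index serves as an approximate special regressor. High-dimensional theory for convex estimators, such as Sur and Cand\`es (2019) and Bellec (2022), allows $d$ proportional to $n$ but maintains a single index and Gaussian regressors.

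\bigskip\noindent{\bf Organization:}
Section \ref{sec:setup} describes the models, and Section \ref{sec:main} states the main theorems. Section \ref{sec:primitive} verifies the assumptions in examples. Section \ref{sec:necessary} shows what cannot be improved, and Section \ref{sec:conclusion} closes the paper. The appendix collects the proofs.

\section{Three Maximum Score Models and Their Surrogate}\label{sec:setup}

We observe $n$ independent copies of $(D,X)$, where $D\in\{-1,0,1\}$ records the result of a comparison. Let $Z=(Z_0,\dots,Z_m)$ be a $d\times(m+1)$ matrix determined by $X$, and write $W=Z_0$. The model is
\begin{equation}\label{eq:model}
\Pr(D=1|X)=p_+(Z'b_0,X),\qquad \Pr(D=-1|X)=p_-(Z'b_0,X),
\end{equation}
where $p_\pm\ge0$ are unknown measurable functions with $p_++p_-\le1$. The target is $\theta=b_0/\|b_0\|$. For $t=(t_0,\dots,t_m)$, let $\bar t=(-t_0,t_1,\dots,t_m)$.

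\begin{as}[Symmetry]\label{as:sym}
One of the following holds.
\begin{enumerate}[(i)]
\item $p_+(t,x)=p_-(\bar t,x)$ for all $(t,x)$.
\item $p_+(t,x)-p_-(\bar t,x)$ is a function of $t_0$ alone, and $\E[W]=0$.
\end{enumerate}
\end{as}

Part (ii) includes every binary single-index model with centered regressors and an arbitrary measurable link. Part (i) includes the following three models.

\begin{enumerate}[(1)]
\item \textbf{Heteroskedastic binary choice.} Let $Y=\ind\{X'b_0+\varepsilon\ge0\}$, where the distribution of $\varepsilon$ given $X$ is continuous and symmetric about zero. Take $D=2Y-1$, $W=X$, and $m=0$. Symmetric random coefficients are a special case.
\item \textbf{Panels with fixed effects.} Let $Y_j=\ind\{X_j'b_0+\alpha+\varepsilon_j\ge0\}$ for $j=1,2$, where $(\varepsilon_1,\varepsilon_2)$ is exchangeable given $(X,\alpha)$ and $\alpha$ may depend on $X$ arbitrarily. Take $D=Y_1-Y_2$, $W=X_1-X_2$, and $Z_1\propto X_1+X_2$.
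\item \textbf{Multinomial choice.} Let alternative $j$ have utility $X_j'b_0+\varepsilon_j$, where the errors have an exchangeable density given $X$, as in Fox (2007). Set $D=1$ if alternative 1 is chosen, $D=-1$ if alternative 2 is chosen, and $D=0$ otherwise. Take $W=X_1-X_2$ and $Z_j=X_{j+2}-(X_1+X_2)/2$.
\end{enumerate}
In the last two models, replacing $t$ by $\bar t$ swaps the first two indices, so exchangeability gives part (i).

In each model, the maximum score criterion is $\E[D\sgn(W'b)]$. The surrogate criterion and its sample maximizer are
\[
Q_\phi(b)=\E\big[|D|\,\phi(DW'b)\big],\qquad
\widehat b=\arg\max_{b\in\R^d}\E_n\big[|D|\,\phi(DW'b)\big],
\]
where $\E_n$ is the sample mean. In model (1), this is the criterion of Liu, Liu, Sasaki, and Wan (2026). In model (2) with the logistic score, $\widehat b$ is the conditional logit estimator.

\section{Main Results}\label{sec:main}

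The dimension and the model may change with $n$, while $m$, $\phi$, and a constant $K\ge1$ stay fixed. Constants denoted by $C$ depend only on $(K,m,\phi)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

\subsection{Validity of the Surrogate without a Single Index}

\begin{as}[Surrogate Score]\label{as:phi}
$\phi'>0$, $\phi'(u)\to0$ as $u\to\infty$, and $\phi''$ is negative, bounded, and uniformly continuous.
\end{as}

The logistic score $-\log(1+e^{-u})$, the pseudo-Huber score $u-\sqrt{1+u^2}$, and the probit score $\log\Phi(u)$ all qualify.

\begin{as}[Regressors]\label{as:x}
$\E[WW']\succeq I/K$. For all $j,l\in\{0,\dots,m\}$, unit vectors $v$, and $d\times d$ matrices $M$,
\[
\E|Z_j'v|^5\le K\qquad\text{and}\qquad\Var(Z_j'MZ_l)\le K\|M\|_F^2 .
\]
\end{as}

These are moment conditions. They require neither a density nor any symmetry of the regressors. Section \ref{sec:primitive} gives examples.

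\begin{as}[Typical Coefficients]\label{as:b}
$\Gamma$ is a positive semidefinite matrix with $\E[Z'\Gamma Z]=I_{m+1}$. Sets of coefficient vectors are measured by $\gamma=N(0,\Gamma)$, and we write $s=1/\|\Gamma\|$.
\end{as}

The number $s$ is the effective number of regressors that contribute to the index. In the leading case $\Gamma\propto I/d$, we have $s\asymp d$. A singular $\Gamma$ allows exact zeros. Measuring coefficients in this way is familiar from dense regression models (e.g., Dobriban and Wager, 2018), and the estimator does not use $\Gamma$.

Rescaling $\Gamma$ and taking invertible linear combinations of $Z_1,\dots,Z_m$ only relabels $p_\pm$. The substantive part of the normalization is therefore $\E[W'\Gamma Z_j]=0$ for $j\ge1$. It is vacuous in model (1). It holds in models (2) and (3) if the second moments of the regressors are unchanged when $X_1$ and $X_2$ are swapped.

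The order of quantifiers matters: $p_\pm$ and the distribution of $X$ are held fixed as $b_0$ varies. The unobservables may still depend on $b_0$ through the indices. For instance, the error scale may depend on $(|X'b_0|,X)$, and a fixed effect may depend on $((X_1+X_2)'b_0,X)$.

Let $N=(N_0,\dots,N_m)$ be standard normal and independent of $X$. Let $D^\circ\in\{-1,0,1\}$ take the values $\pm1$ with probabilities $p_\pm(N,X)$, and put $\zeta=D^\circ N_0$.

\begin{as}[Nondegeneracy]\label{as:nd}
(i) $\E[|D|WW']\succeq I/K$ whenever $\|b_0\|^2\le2K$. (ii) $\E[\zeta]\ge1/K$. (iii) $\Pr(\zeta<0)\ge1/K$.
\end{as}

Part (i) is the usual rank condition. Parts (ii) and (iii) say that the index predicts the outcome, but not perfectly.

The following lemma carries the argument. It applies to functions that depend on $X$ arbitrarily, and it requires no smoothness in the index.

\begin{lm}[Decoupling]\label{lm:decouple}
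Suppose that Assumptions \ref{as:x} and \ref{as:b} hold. Let $F$ be measurable with $|F(t,x)|\le L(1+\|t\|)$. If
\begin{equation}\label{eq:two}
\E[WF(N,X)]=0\qquad\text{and}\qquad\E[NF(N,X)]=0,
\end{equation}
then $\int\|\E[WF(Z'b_0,X)]\|^2\,\gamma(db_0)\le CL^2/s$.
\end{lm}

The proof is in Appendix \ref{app:decouple}. It expands the moment in Hermite polynomials of $b_0$. The conditions \eqref{eq:two} remove the leading parts of the terms of degree zero and one. The bound on quadratic forms then controls all the remaining terms at once.

\begin{thm}[Validity of the Surrogate]\label{thm:valid}
Suppose that Assumptions \ref{as:sym} and \ref{as:phi}--\ref{as:nd} hold. The equation $\E[\zeta\phi'(c\zeta)]=0$ has a unique root $c$, and $1/C\le c\le C$. For every $u\in(0,1]$,
\[
\gamma\big\{b_0:\ Q_\phi\text{ has a unique maximizer }b_\phi,\text{ and }\|b_\phi-cb_0\|\le u\big\}\ \ge\ 1-\frac{C}{su^2}.
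\]
\end{thm}

The proof, in Appendix \ref{app:valid}, applies Lemma \ref{lm:decouple} to $\nabla Q_\phi(cb_0)$. Symmetry supplies all the conditions in \eqref{eq:two} but one, and the choice of $c$ supplies the last. The total squared bias is thus of order $1/s$. The total sampling variance is of order $d/n$, so the bias is negligible when $sd\gg n$.

\subsection{Root-$n$ Normality and Standard Inference}

Let $\psi(b)=D\phi'(DW'b)W$ and $H_n(b)=-\E_n[|D|\phi''(DW'b)WW']$. Define
\[
\widehat V=H_n(\widehat b)^{-1}\,\E_n[\psi(\widehat b)\psi(\widehat b)']\,H_n(\widehat b)^{-1},\qquad
\widehat\theta=\frac{\widehat b}{\|\widehat b\|},\qquad
T_j=\frac{\sqrt n(\widehat\theta_j-\theta_j)}{\widehat V_{jj}^{1/2}/\|\widehat b\|}.
\]
The confidence interval based on $T_j$ is the usual robust interval divided by $\|\widehat b\|$.

\begin{thm}[Root-$n$ Normality]\label{thm:normal}
Suppose that Assumptions \ref{as:sym} and \ref{as:phi}--\ref{as:nd} hold, $d=o(n)$, and $s\to\infty$.
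\begin{enumerate}[(a)]
\item Under the joint law of $b_0\sim\gamma$ and the sample, $\widehat b$ exists uniquely with probability approaching one, and $\|\widehat\theta-\theta\|=O_p(\sqrt{d/n}+s^{-1/2})$.
\item If also $n=o(sd)$, there are sets $B_n$ with $\gamma(B_n)\to1$ such that
\[
\sup_{b_0\in B_n}\ \frac1d\sum_{j=1}^d\ \sup_{t\in\R}\big|{\Pr}_{b_0}(T_j\le t)-\Phi(t)\big|\ \to\ 0 .
\]
Moreover, for each $z>0$, $d^{-1}\#\{j:|T_j|\le z\}\to_p2\Phi(z)-1$ uniformly over $b_0\in B_n$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:normal}. When $s\asymp d$, part (b) covers the whole range $\sqrt n\ll d\ll n$. It is a frequentist statement at each $b_0\in B_n$. All but $o(d)$ of the nominal 95\% intervals have asymptotically correct coverage individually, and about 95\% of the intervals cover in the realized sample. The sequence of models is arbitrary, so the conclusions are uniform over models with a given $K$, with $B_n$ depending on the model.

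\subsection{The Optimal Rate and the Threshold}\label{sec:rate}

To see whether another estimator could do with fewer regressors, consider the benchmark
\[
X\sim N(0,I_d),\qquad\Gamma=I/d,\qquad\Pr(Y=1|X)=\Lambda\big(\chi(X'b_0,X)\big),
\]
where $\Lambda$ is the logistic distribution function. Let $\mathcal M$ be the class of measurable $\chi$ such that $\chi(0,x)=0$ and all difference quotients of $\chi(\cdot,x)$ lie in $[1/2,2]$. Let $\mathcal S\subset\mathcal M$ consist of those $\chi$ that are odd in $t$.

Each $\chi\in\mathcal M$ defines a threshold-crossing model in which $-\varepsilon$ has conditional distribution function $\Lambda(\chi(\cdot,X))$ and conditional median zero. Each $\chi\in\mathcal S$ has symmetric errors and satisfies our assumptions with an absolute constant $K$. Write $P_{\chi,b_0}$ for the law of the sample, and $P_\chi$ for the joint law when $b_0\sim\gamma$.

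\begin{thm}[Optimal Rate]\label{thm:rate}
Let $7\le d=o(n)$, and let $\rho_n$ be given by \eqref{eq:rho}.
\begin{enumerate}[(a)]
\item There is an estimator $\widetilde\theta$ such that $d^{-1}\sum_j(\widetilde\theta_j-\theta_j)^2=O_p(\rho_n^2)$ under $P_\chi$, uniformly over $\chi\in\mathcal S$.
\item For every estimator $\widetilde\theta$ and every positive sequence $\epsilon_n\to0$,
\[
\inf_{\chi\in\mathcal S}\ \frac1d\sum_{j=1}^dP_\chi\big(|\widetilde\theta_j-\theta_j|\le\epsilon_n\rho_n\big)\to0 .
\]
\end{enumerate}
In particular, the root-$n$ rate is attainable if and only if $n=O(d^2)$.
\end{thm}

The proofs are in Appendices \ref{app:lower} and \ref{app:upper}. Above the threshold, the surrogate estimator attains the rate. Below it, we use the smoothed score of Horowitz (1992) with bandwidth $h=(d^2/n)^{1/5}$.

The lower bound hides $b_0$ in a random matrix. We construct symmetric errors for which, outside a strip of width of order $h$ around the boundary $x'b_0=0$,
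\[
\chi(x'b_0,x)=\sgn(x'b_0)\sqrt{x'(b_0b_0'+h^2M)x}.
\]
Here $M$ has independent $N(0,d^{-2})$ entries and is independent of $b_0$. Observations outside the strip cannot detect a small change in $b_0$ that preserves $b_0b_0'+h^2M$, and this matrix determines each coefficient only to within $h^2/d$. Observations inside the strip determine it only to within $(nh)^{-1/2}$. Equating the two gives \eqref{eq:rho}.

\section{Primitive Sufficient Conditions and Examples}\label{sec:primitive}

\subsection{Regressors}

\begin{pp}[Sufficient Conditions for Assumption \ref{as:x}]\label{pp:x}
Suppose that $\E[WW']\succeq I/K_0$, and that the stacked columns of $Z$ equal $AU$, where $\|A\|\le K_0$ and $\E[U]=0$. Assumption \ref{as:x} holds, with $K$ depending only on $K_0$, in each of the following cases.
\begin{enumerate}[(i)]
\item $U$ consists of independent blocks $U_a$ with $\E\|U_a\|^5\le K_0$.
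\item $\Var f(U)\le K_0\E\|\nabla f(U)\|^2$ for all smooth $f$.
\end{enumerate}
\end{pp}

The proof is in Appendix \ref{app:x}. Case (i) allows correlated, skewed, and entirely discrete regressors, as well as regressors that persist over time. Assumption \ref{as:x} does exclude strong common factors and nondegenerate common scale mixtures such as the multivariate $t$. It therefore neither implies nor is implied by elliptical symmetry.

\subsection{Errors and Fixed Effects}

Let the regressors be as in Proposition \ref{pp:x}. In model (1), let $\varepsilon=\sigma(X)e$, and in model (2), let $\varepsilon_j=\sigma(X)e_j$. Suppose that the $e$'s are independent of each other and of $(X,\alpha)$, with a fixed, everywhere positive density that is symmetric in model (1). Then Assumption \ref{as:nd} holds whenever $\log\sigma(X)$ and $\alpha$ are bounded in probability, uniformly in $n$.

To see this, consider the event on which $|\log\sigma(X)|$, $|\alpha|$, and the indices are bounded by a large constant. There, each of the outcomes $\pm1$ has probability bounded away from zero, and so is the gap between the two probabilities when $|t_0|\ge1$. Since $t_0(p_+-p_-)\ge0$ everywhere, parts (ii) and (iii) follow. By the fourth-moment bound, the complementary event contributes little to $\E(W'v)^2$ for any unit $v$, which gives part (i). Nothing is required of the functional form of $\sigma$, or of the dependence between $\alpha$ and $X$.

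\section{Necessity of the Qualifications}\label{sec:necessary}

Theorem \ref{thm:normal} assumes symmetry, excludes some coefficient vectors, and excludes some coordinates. In the benchmark of Section \ref{sec:rate}, none of these can be avoided.

\begin{thm}[Necessity]\label{thm:necessary}
Let $2\le d=o(n)$. Fix $L>0$ and any estimator $\widetilde\theta$, and let $E_j=\{\sqrt n|\widetilde\theta_j-\theta_j|\le L\}$. Each of the following converges to zero.
\begin{enumerate}[(a)]
\item (Median restriction only) $\ \inf_{\chi\in\mathcal M}d^{-1}\sum_jP_\chi(E_j)$.
\item (Every coefficient vector) $\ \inf_{\chi\in\mathcal S}\inf_{1/2\le\|b_0\|\le2}d^{-1}\sum_jP_{\chi,b_0}(E_j)$.
\item (A named coordinate) $\ \inf_{\chi\in\mathcal S}P_\chi(E_1)$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:lower}. Part (b) is a coordinatewise counterpart of the lower bound of Mukherjee, Banerjee, and Ritov (2021). It explains why Theorem \ref{thm:normal} is compatible with the classical impossibility results, whose least favorable heteroskedasticity is tailored to $b_0$. In part (a), skewness of the errors mimics a change of coefficients at every $b_0$ simultaneously. Part (c) warns that the coefficient on a regressor that drives the heteroskedasticity may be among the exceptions.

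\section{Conclusions}\label{sec:conclusion}

With many regressors and typical coefficients, a single concave optimization gives standard inference under unrestricted symmetric heteroskedasticity and unrestricted fixed effects. In the binary benchmark, it attains the root-$n$ rate whenever any estimator does.

Our analysis has two further limits. The lower bounds concern the cross section, and narrower panel models might have a lower threshold. In addition, the measure $\gamma$ is centered, so we do not cover an intercept or time effect of order one together with general heteroskedasticity. An intercept absorbed by a fixed effect or by a single-index link is covered.

\appendix
\section{Mathematical Proofs}

For tensors, $\|\cdot\|_F$ is the Euclidean norm of the array of entries. Since $I/K\preceq\E[WW']\preceq KI$ and $\E[W'\Gamma W]=1$,
\begin{equation}\label{eq:trace}
1/K\le\tr\Gamma\le K,\qquad\|\Gamma\|_F^2\le K/s,\qquad s\le Kd.
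\end{equation}
If random tensors $\Xi$ and $A$ are square integrable and $\E\langle v,\Xi\rangle^2\le\kappa\|v\|_F^2$ for all $v$, then
\begin{equation}\label{eq:bessel}
\|\E[\Xi\otimes A]\|_F^2\le\kappa\,\E\|A\|_F^2 .
\end{equation}
This is the Cauchy--Schwarz inequality applied to each entry of $A$.

\subsection{Proof of Lemma \ref{lm:decouple}}\label{app:decouple}

Take $L=1$. Write $b_0=\Gamma^{1/2}\xi$ with $\xi\sim N(0,I_d)$. Let $R=\Gamma^{1/2}Z$, with columns $R_j$, and let $G=R'R$. By Assumption \ref{as:x}, inequality \eqref{eq:bessel} holds
\begin{equation}\label{eq:kappa}
\text{with }\kappa=K\text{ for }W,\qquad\text{and with }\kappa=K/s\text{ for }R_j\text{ and for }W\otimes R_j-\E[W\otimes R_j].
\end{equation}
The last case uses $\|M\Gamma^{1/2}\|_F^2\le\|M\|_F^2/s$. Since $\E G=I$, \eqref{eq:trace} also gives $\E\|G-I\|_F^2\le C/s$.

\medskip\noindent\textbf{Step 1: Truncation.}
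Let $\mathcal A=\{\|G-I\|_F\le1/2\}$, and abbreviate $F=F(R'\xi,X)$. Off $\mathcal A$ we have $1+\tr G\le C\|G-I\|_F^2$. Hence
\[
\E_\xi\|\E_X[WF\ind_{\mathcal A^c}]\|^2\le2K\,\E[(1+\tr G)\ind_{\mathcal A^c}]\le C/s .
\]

\medskip\noindent\textbf{Step 2: Hermite expansion.}
On $\mathcal A$, the matrix $U=RG^{-1/2}$ has orthonormal columns, and $R'\xi=G^{1/2}U'\xi$. Let $A_q$ be the symmetric coefficient tensor of degree $q$ in the orthonormal Hermite expansion of $y\mapsto F(G^{1/2}y,X)$ on $\R^{m+1}$. Off $\mathcal A$, set all expressions involving $A_q$ to zero. Then $\sum_q\|A_q\|_F^2\le C$. Because $U$ is an isometry, the coefficient tensors of $\xi\mapsto F\ind_{\mathcal A}$ are $U^{\otimes q}A_q$. By Fubini's theorem and Parseval's identity,
\begin{equation}\label{eq:parseval}
\E_\xi\|\E_X[WF\ind_{\mathcal A}]\|^2=\sum_{q\ge0}\|\E[W\otimes U^{\otimes q}A_q]\|_F^2 .
\end{equation}

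Let $a_0(x)=\E F(N,x)$ and $a_1(x)=\E[NF(N,x)]$, and let $\varphi_G$ be the $N(0,G)$ density. On $\mathcal A$,
\[
A_0=\int F(t,X)\varphi_G(t)\,dt,\qquad G^{-1/2}A_1=\int G^{-1}t\,F(t,X)\varphi_G(t)\,dt .
\]
Differentiating $\varphi_G$ and $G^{-1}$ shows that both integrals are Lipschitz in $G$ on $\|G-I\|_F\le1/2$, uniformly in the second argument of $F$. Since $a_0$ and $a_1$ are bounded, both on and off $\mathcal A$ we have
\begin{equation}\label{eq:low}
|A_0-a_0(X)|+\|G^{-1/2}A_1-a_1(X)\|\le C\|G-I\|_F .
\end{equation}
As $\E[Wa_0(X)]=0$, \eqref{eq:kappa} and \eqref{eq:low} bound the term $q=0$ of \eqref{eq:parseval} by $C/s$.

\medskip\noindent\textbf{Step 3: Positive degrees.}
For $q\ge1$, substitute $U=RG^{-1/2}$ in the first tensor slot. This gives
\[
U^{\otimes q}A_q=\sum_{j=0}^mR_j\otimes B_{qj},\qquad\sum_j\|B_{qj}\|_F^2\le2\|A_q\|_F^2 .
\]
Decompose
\[
\E[W\otimes R_j\otimes B_{qj}]=\E\big[(W\otimes R_j-\E[W\otimes R_j])\otimes B_{qj}\big]+\E[W\otimes R_j]\otimes\E B_{qj}.
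\]
By \eqref{eq:kappa}, the first term has squared norm at most $C\E\|A_q\|_F^2/s$. In the second, $\|\E[W\otimes R_j]\|_F^2\le K\E\|R_j\|^2=K$. It remains to bound $\E B_{qj}$.

For $q=1$, $B_{1j}$ is the $j$th entry of $G^{-1/2}A_1$. Thus $\E a_1(X)=0$ and \eqref{eq:low} give $|\E B_{1j}|^2\le C/s$. For $q\ge2$, the same substitution in the second slot gives $B_{qj}=\sum_lR_l\otimes B_{qjl}$, with $\sum_{j,l}\|B_{qjl}\|_F^2\le4\|A_q\|_F^2$. Hence $\|\E B_{qj}\|_F^2\le C\E\|A_q\|_F^2/s$ by \eqref{eq:kappa}. The constants do not depend on $q$, so summing over $q$ bounds \eqref{eq:parseval} by $C/s$. \qed

\subsection{Proof of Theorem \ref{thm:valid}}\label{app:valid}

\noindent\textbf{Step 1: The scale.}
The function $f(c)=\E[\zeta\phi'(c\zeta)]$ is strictly decreasing and $C$-Lipschitz, and $f(0)\ge\phi'(0)/K$. Since $\Pr(|N_0|\le1/(2K))\le1/(2K)$, Assumption \ref{as:nd} (iii) gives $\E[|\zeta|\ind\{\zeta<0\}]\ge1/(4K^2)$. For $c>0$, therefore,
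\[
f(c)\le\E[|N_0|\phi'(c|N_0|)]-\phi'(0)/(4K^2).
\]
By dominated convergence this is negative for $c\ge C$. So the root is unique and lies in $[1/C,C]$.

\medskip\noindent\textbf{Step 2: The gradient.}
We have $g(b_0):=\nabla Q_\phi(cb_0)=\E[WF(Z'b_0,X)]$, where
\begin{align*}
F(t,x)&=p_+(t,x)\phi'(ct_0)-p_-(t,x)\phi'(-ct_0)\\
&=\big[p_-(\bar t,x)\phi'(ct_0)-p_-(t,x)\phi'(-ct_0)\big]+r(t_0)\phi'(ct_0)
\end{align*}
and $r(t_0)=p_+(t,x)-p_-(\bar t,x)$. The bracket is odd in $t_0$, and either $r=0$ or $\E W=0$. Hence $\E[WF(N,X)]=0$, and $\E[N_jF(N,X)]=0$ for $j\ge1$. Also $\E[N_0F(N,X)]=f(c)=0$. Since $\phi'$ grows at most linearly, Lemma \ref{lm:decouple} gives
\begin{equation}\label{eq:g}
\int\|g(b_0)\|^2\gamma(db_0)\le C/s .
\end{equation}

\medskip\noindent\textbf{Step 3: The curvature.}
Let $B^\circ=\{1/(2K)\le\|b_0\|^2\le2K\}$. By \eqref{eq:trace} and Chebyshev's inequality, $\gamma(B^\circ)\ge1-C/s$. Take $b_0\in B^\circ$, $\|b-cb_0\|\le1$, a unit vector $v$, and a positive continuous function $w$. For a large enough constant $M$,
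\begin{equation}\label{eq:curv}
\E[|D|w(DW'b)(W'v)^2]\ \ge\ \min_{|y|\le M}w(y)\Big(\frac1K-\frac{\E[(W'v)^2(W'b)^2]}{M^2}\Big)\ \ge\ \frac{\min_{|y|\le M}w(y)}{2K}.
\end{equation}
With $w=-\phi''$, this gives $-\nabla^2Q_\phi\succeq\lambda I$ on the unit ball around $cb_0$, where $\lambda\ge1/C$. If $\|g(b_0)\|<\lambda u/2$, then $Q_\phi(b)<Q_\phi(cb_0)$ whenever $\|b-cb_0\|=u$. By concavity, the global maximizer lies inside this sphere and is unique. Markov's inequality and \eqref{eq:g} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:normal}}\label{app:normal}

By \eqref{eq:trace}, $d\to\infty$. Fix any sequence $b_0\in B^\circ$ with $g=g(b_0)\to0$. Put $\beta=cb_0$, $\psi=\psi(\beta)$, and
\[
H=-\nabla^2Q_\phi(\beta),\qquad V=H^{-1}\E[\psi\psi']H^{-1},\qquad r_n=\sqrt{d/n}+\|g\|.
\]
The fifth-moment bound gives $\E|v'\psi|^{5/2}\le C$ for unit $v$. Together with \eqref{eq:curv} for $w=-\phi''$ and $w=(\phi')^2$, this shows that the eigenvalues of $H$ and $V$ lie in $[1/C,C]$.

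\medskip\noindent\textbf{Step 1: Sample second moments.}
We use Theorem 1 of Tikhomirov (2018) with $p=4$. It states that if $\xi_i\in\R^d$ are i.i.d.\ and centered, with nonsingular covariance $S$ and $\E(v'\xi_i)^4\le B(v'Sv)^2$ for all $v$, and if $n\ge2d$, then with probability at least $1-1/d$,
\[
\|\E_n\xi\xi'-S\|\le C_B\|S\|\Big\{n^{-1}\max_i\xi_i'S^{-1}\xi_i+\sqrt{d/n}\,\log^4(n/d)\Big\}.
\]
Apply this to $W$ and to $|D\phi''(DW'\beta)|^{1/2}W$, each multiplied by an independent random sign. Since $\Var\|W\|^2\le Kd$,
\[
\max_i\|W_i\|^2\le Kd+\Big\{\sum_i(\|W_i\|^2-\E\|W\|^2)^2\Big\}^{1/2}=Kd+O_p(\sqrt{nd})=o_p(n).
\]
Therefore $\|(\E_n-\E)WW'\|=o_p(1)$ and $\|H_n(\beta)-H\|=o_p(1)$.

\medskip\noindent\textbf{Step 2: The Hessian near $\beta$.}
Fix $M>0$. Symmetrization and the contraction inequality give
\[
\E\sup_{\|v\|=1}\big|(\E_n-\E)\min\{(W'v)^2,M^2\}\big|\le CM\sqrt{d/n}.
\]
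With Step 1, this implies $\sup_{\|v\|=1}\E_n((W'v)^2-M^2)_+\le K/M^2+o_p(1)$. Let $\omega\le C$ be the modulus of continuity of $\phi''$. For $\eta>0$ and $\epsilon_n\to0$,
\[
\sup_{\|\delta\|\le\epsilon_n}\|H_n(\beta+\delta)-H_n(\beta)\|\le M^2\Big\{\omega(\eta)+\frac{C\epsilon_n^2}{\eta^2}\|\E_nWW'\|\Big\}+\frac{C}{M^2}+o_p(1).
\]
Let $n\to\infty$, then $\eta\to0$, and then $M\to\infty$. We obtain
\begin{equation}\label{eq:hess}
\sup_{\|\delta\|\le\epsilon_n}\|H_n(\beta+\delta)-H\|=o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3: Linearization.}
We have $\|\E_n\psi\|=O_p(r_n)$. Take $\epsilon_n=r_n^{1/2}$ in \eqref{eq:hess}. The concavity argument of Appendix \ref{app:valid} shows that, with probability approaching one, $\widehat b$ exists uniquely and $\widehat\delta=\widehat b-\beta$ has norm below $\epsilon_n$. The first-order condition is $\E_n\psi=\{\int_0^1H_n(\beta+u\widehat\delta)\,du\}\widehat\delta$. Hence
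\begin{equation}\label{eq:lin}
\|\widehat\delta-H^{-1}\E_n\psi\|=o_p(r_n),\qquad\|\widehat\delta\|=O_p(r_n).
\end{equation}
The sequence $b_0$ was arbitrary. For each fixed $L$, \eqref{eq:lin} is therefore uniform on $\{b_0\in B^\circ:\|g\|\le L/\sqrt s\}$, a set of measure at least $1-C/s-C/L^2$. Since $\|\beta\|\ge1/C$, part (a) follows.

\medskip\noindent\textbf{Step 4: The numerators.}
For part (b), let $B_n=\{b_0\in B^\circ:\|g\|^2\le(d/(ns))^{1/2}\}$. By \eqref{eq:g} and $n=o(sd)$, we have $\gamma(B_n)\to1$, and $\|g\|=o(\sqrt{d/n})$ uniformly on $B_n$. Fix any sequence $b_0\in B_n$, and put $\nu=\sqrt nH^{-1}(\E_n\psi-g)$. By Lyapunov's theorem,
\begin{equation}\label{eq:clt}
v'\nu/(v'Vv)^{1/2}\to_dN(0,1)\quad\text{along every sequence of unit vectors }v.
\end{equation}
By \eqref{eq:lin}, $\|\sqrt n\,\widehat\delta-\nu\|=o_p(\sqrt d)$. Since $\theta'\nu=O_p(1)$,
\[
\|\widehat b\|-\|\beta\|=\theta'\widehat\delta+O_p(d/n)=o_p(\sqrt{d/n}).
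\]
It follows that
\begin{equation}\label{eq:num}
\frac1d\sum_j\big\{\sqrt n(\widehat b_j-\|\widehat b\|\theta_j)-\nu_j\big\}^2=o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 5: The standard errors.}
Let $V^*=H^{-1}\E_n[\psi\psi']H^{-1}$. The summands of $V^*_{jj}$ have bounded moments of order $5/4$, so $\max_j\E|V^*_{jj}-V_{jj}|\to0$.

Next, $\|\psi(\widehat b)-\psi\|\le C\|W\||W'\widehat\delta|$, and $\E[\|W\|^4\ind\{\|W\|^2>2Kd\}]\le4\Var\|W\|^2\le4Kd$. Thus
\[
\frac1d\E_n\|\psi(\widehat b)-\psi\|^2\le C\|\widehat\delta\|^2\Big\{\|\E_nWW'\|+\frac1d\E_n[\|W\|^4\ind\{\|W\|^2>2Kd\}]\Big\}=o_p(1).
\]
Combining this with \eqref{eq:hess}, $\E\|\psi\|^2\le Cd$, and the triangle inequality gives
\begin{equation}\label{eq:den}
\frac1d\sum_j\big(\widehat V_{jj}^{1/2}-V_{jj}^{*1/2}\big)^2\le\frac1d\E_n\|H_n(\widehat b)^{-1}\psi(\widehat b)-H^{-1}\psi\|^2=o_p(1).
\end{equation}

\medskip\noindent\textbf{Step 6: Conclusion.}
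Let $T_j^*=\nu_j/V_{jj}^{1/2}$. By \eqref{eq:num} and Step 5, $d^{-1}\sum_j\Pr(|T_j-T_j^*|>\epsilon)\to0$ for each $\epsilon>0$. With \eqref{eq:clt}, this proves the first claim of part (b).

Since $\sum_{j,l}V_{jl}^2\le Cd$, all but $o(d^2)$ pairs have $|V_{jl}|\le d^{-1/4}$. Along any sequence of such pairs, $(T_j^*,T_l^*)\to_dN(0,I_2)$ by \eqref{eq:clt} and the Cram\'er--Wold device. So $d^{-1}\#\{j:|T_j^*|\le z\}$ has mean tending to $2\Phi(z)-1$ and variance tending to zero. Applying this at $z\pm\epsilon$ proves the second claim. \qed

\subsection{Proofs of Theorem \ref{thm:rate} (b) and Theorem \ref{thm:necessary}}\label{app:lower}

\noindent\textbf{Step 1: Error distributions.}
Let $\kappa$ be a smooth function equal to one on $[-1,1]$ and to zero outside $[-2,2]$. For $k\in\{1,2\}$ and a small absolute constant $u_0$, define
\[
f_k(u)=1+\kappa(u/u_0)\{(1+u)^{1/k}-1\},\qquad\chi_k(t,a)=t\,f_k(a/t^k),\qquad\chi_k(0,a)=0,
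\]
with $f_k=1$ outside $[-2u_0,2u_0]$. Both $|f_k-1|$ and $|uf_k'(u)|$ are $O(u_0)$. At $u=a/t^k$ we have $\partial_t\chi_k=f_k(u)-kuf_k'(u)$. Choose $u_0$ so that $f_k$ and $\partial_t\chi_k$ lie in $[1/2,2]$. Then, for any measurable $a(\cdot)$, the function $\chi_k(t,a(x))$ belongs to $\mathcal M$. It belongs to $\mathcal S$ when $k=2$.

Now vary $t$ while holding $t^k+a$ fixed. Along this path $\chi_k$ is continuous, and for $t\ne0$ its derivative is $f_k(u)-k(1+u)f_k'(u)$. This derivative is bounded, and it vanishes when $|u|\le u_0$. If $|t|$ exceeds a large multiple of $|a|^{1/k}+|\Delta|$, then $|u|\le u_0$ on the whole path from $t$ to $t+\Delta$. Hence
\begin{equation}\label{eq:strip}
\big|\chi_k\big(t+\Delta,\ a+t^k-(t+\Delta)^k\big)-\chi_k(t,a)\big|\le C|\Delta|\,\ind\big\{|t|\le C(|a|^{1/k}+|\Delta|)\big\}.
\end{equation}

\medskip\noindent\textbf{Step 2: Priors.}
Let $a(x)=h^k\mu'z(x)$, where $\mu$ is a standard normal vector independent of $b_0\sim\gamma$. We use three cases. Below, $e_j$ is the $j$th coordinate vector and $\delta\in[0,1]$.
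\[
\begin{array}{c|ccccc}
\text{Case}&k&z(x)&J&j&w(b_0)\\\hline
\text{I}&2&x\otimes x/d&d^2&\text{any}&d\delta\,e_j\otimes(2b_0+\delta e_j)\\
\text{II}&1&x/\sqrt d&d&\text{any}&\sqrt d\,\delta e_j\\
\text{III}&2&x_1x/\sqrt d&d&1&\sqrt d\,\delta(2b_0+\delta e_1)
\end{array}
\]
In each case,
\begin{gather*}
w(b_0)'z(x)=(x'b_0+\delta x_j)^k-(x'b_0)^k,\\
\E\|w(b_0)\|^2\le5J\delta^2,\qquad\|z(x)\|^{1/k}\le|x_j|+\|x\|/\sqrt d.
\end{gather*}
Suppose that $J\le n$. Set $h=(J/n)^{1/(2k+1)}$ and $\rho=(nh)^{-1/2}=h^k/\sqrt J$, so that $\rho\le h\le1$. For $\delta\le\rho$, consider the map
\[
\tau(b_0,\mu)=\big(b_0+\delta e_j,\ \mu-h^{-k}w(b_0)\big).
\]
By the chain rule, the Kullback--Leibler divergence of the image of the prior under $\tau$ from the prior is
\begin{equation}\label{eq:kl1}
\tfrac12d\delta^2+\tfrac12h^{-2k}\E\|w(b_0)\|^2\le3\delta^2/\rho^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The data.}
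The divergence between Bernoulli laws with parameters $\Lambda(y)$ and $\Lambda(y')$ is at most $(y-y')^2/8$. By \eqref{eq:strip}, the prior mean of the divergence between the sample laws at $(b_0,\mu)$ and at $\tau(b_0,\mu)$ is at most
\[
Cn\delta^2\,\E\Big[X_j^2\,\ind\big\{|X'b_0|\le C(h|\mu'z(X)|^{1/k}+\delta|X_j|)\big\}\Big].
\]
Given $(X,\mu)$, the density of $X'b_0$ is at most $\sqrt d/\|X\|$. Also $\E_\mu|\mu'z|^{1/k}\le\|z\|^{1/k}$. Since $\|X\|$ is independent of $X/\|X\|$, we have $\E[|X_j|^3\sqrt d/\|X\|]\le C$. The last display is therefore at most
\begin{equation}\label{eq:kl2}
Cn\delta^2(h+\delta)\le2C\delta^2/\rho^2 .
\end{equation}
Let $O$ be the sample drawn at $(b_0,\mu)$. First redraw it at $\tau(b_0,\mu)$, and then compare the two priors. By Pinsker's inequality, \eqref{eq:kl2}, and \eqref{eq:kl1}, the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{TV}\big((b_0+\delta e_j,O),\ (b_0,O)\big)\le C\delta/\rho\qquad\text{for }\delta\le\rho .
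\end{equation}
In Case I with $d^2>n$, use instead $\chi(t,x)=t$ and $\rho=n^{-1/2}$. The two divergences are then at most $d\delta^2/2$ and $n\delta^2/8$, so \eqref{eq:tv} still holds.

\medskip\noindent\textbf{Step 4: Anticoncentration.}
Let $\epsilon_n\to0$, fix an integer $M$, and write $\theta_j(b)=b_j/\|b\|$. For $l=0,\dots,M-1$, define
\[
A_l=\big\{|\widetilde\theta_j(O)-\theta_j(b_0+l\sqrt{\epsilon_n}\,\rho e_j)|\le\epsilon_n\rho\big\}.
\]
By \eqref{eq:tv}, $\Pr(A_l)\ge\Pr(A_0)-CM\sqrt{\epsilon_n}$ for large $n$. On $[0,1]$, the derivative of $u\mapsto\theta_j(b_0+ue_j)$ is at least $(\|b_0\|^2-b_{0j}^2)/(1+\|b_0\|)^3$. This exceeds $2\sqrt{\epsilon_n}$ with probability approaching one, uniformly in $d\ge2$. On that event the $A_l$ are disjoint. So $\limsup\Pr(A_0)\le1/M$, and since $M$ is arbitrary,
\begin{equation}\label{eq:anti}
\Pr(|\widetilde\theta_j-\theta_j|\le\epsilon_n\rho)\to0\quad\text{uniformly over the admissible }j.
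\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
The function $\chi$ depends on $\mu$ but not on $b_0$, and an infimum over $\mu$ is at most the prior mean. In Case I we have $\rho=\rho_n$, so \eqref{eq:anti} proves Theorem \ref{thm:rate} (b). In Cases II and III we have $h\to0$. Taking $\epsilon_n=L\sqrt h$ proves Theorem \ref{thm:necessary} (a) and (c).

Finally, $\gamma\{1/2\le\|b_0\|\le2\}$ is bounded away from zero. Case II thus provides pairs $(b_0,\mu)$, with $b_0$ in this set, at which $d^{-1}\sum_j\Pr(E_j)\to0$. At such a pair, the same sample law is generated by $\chi(t,x)=t\,f_1(a(x)/x'b_0)$, with $\chi(t,x)=t$ where $x'b_0=0$. This function belongs to $\mathcal S$, which proves Theorem \ref{thm:necessary} (b). \qed

\subsection{Proof of Theorem \ref{thm:rate} (a)}\label{app:upper}

When $d^2>n$, use $\widehat\theta$ and Theorem \ref{thm:normal} (a) with $s=d$. Suppose then that $d^2\le n$, and let $h=(d^2/n)^{1/5}$. The required Euclidean rate is $\sqrt d\rho_n=\sqrt{d/(nh)}=h^2/\sqrt d$.

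Let $\theta^\dagger$ maximize $\E_n[D\sgn(X'b)]$ over unit vectors. Let $\widetilde\theta$ maximize $S_n(b)=\E_n[D\Phi(X'b/h)]$ over unit vectors within distance $hn^{-1/40}$ of $\theta^\dagger$.

It suffices to work on $\{1/R\le\|b_0\|\le R\}$ for an arbitrary fixed $R>1$, and constants may depend on $R$. Write $S(b)=\E[S_n(b)|b_0]$, $\Pi=I-\theta\theta'$, $\varphi=\Phi'$, and $\pi(t,x)=2\Lambda(\chi(t,x))-1$. The function $\pi$ is odd in $t$, and $\tanh(t/4)\le\pi(t,x)\le t$ for $t\ge0$.

\medskip\noindent\textbf{Step 1: The pilot.}
For unit $b$, the population score falls short of its value at $\theta$ by
\[
2\E\big[|\pi(X'b_0,X)|\ind\{\sgn X'b\ne\sgn X'\theta\}\big]\ge\|b-\theta\|^2/C,
\]
as is seen in polar coordinates in a plane containing $b$ and $\theta$. The Vapnik--Chervonenkis bound for half-spaces makes the sample score uniformly accurate to $O_p(\sqrt{d/n})$. Hence $\|\theta^\dagger-\theta\|=O_p((d/n)^{1/4})=O_p(hn^{-1/20})$. With probability approaching one, $\theta$ is therefore feasible, and $\Delta=\widetilde\theta-\theta$ satisfies $\|\Delta\|\le2hn^{-1/40}$.

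\medskip\noindent\textbf{Step 2: Local curvature.}
With $T=X'\theta$,
\[
-\nabla^2S(\theta)=h^{-3}\E[\pi(X'b_0,X)\,T\varphi(T/h)XX'].
\]
The bounds on $\pi$, and the independence of $T$ and $\Pi X$, give $\|\nabla^2S(\theta)\|\le C$ and $v'\nabla^2S(\theta)v\le-1/C$ for unit $v\perp\theta$. For $\|b-\theta\|\le h/2$, the third derivative of $S$ at $b$ in a unit direction $v$ is bounded in absolute value by
\[
Rh^{-3}\E\big[(|X'b|+|X'(\theta-b)|)\,|\varphi''(X'b/h)|\,|X'v|^3\big]\le C/h,
\]
where we condition on $X'b$. The variables $D\varphi'(X'b/h)(X'v)^2$ are uniformly subexponential. Bernstein's inequality on an $n^{-3}$-net of $(b,v)$ therefore gives
\[
\sup_{\|b\|\le1}\|\nabla^2S_n(b)-\nabla^2S(b)\|=O_p\big(h^{-2}\sqrt{d\log n/n}\big)=o_p(1).
\]
Now expand $S_n(\widetilde\theta)-S_n(\theta)\ge0$ to second order. Since $\theta'\Delta=-\|\Delta\|^2/2$ and $\theta'\nabla S(\theta)\ge0$, we obtain, with probability approaching one,
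\begin{equation}\label{eq:basic}
\|\Delta\|\le C\|\nabla S_n(\theta)-\nabla S(\theta)\|+C\|\Pi\nabla S(\theta)\|.
\end{equation}
The first norm has second moment at most $\E[\|X\|^2\varphi(T/h)^2]/(nh^2)\le Cd/(nh)$.

\medskip\noindent\textbf{Step 3: The bias.}
We claim that if $F$ is bounded and odd in $t$, with $\sup_x\int|tF(t,x)|\,dt\le Ch^2$, then
\begin{equation}\label{eq:bias}
\int\|\Pi\,\E[XF(X'b_0,X)]\|^2\gamma(db_0)\le Ch^4/d .
\end{equation}
Put $\sigma=\|X\|/\sqrt d$. Let $A_q(X)$ be the coefficient of the orthonormal Hermite polynomial $\mathsf h_q$ in $y\mapsto F(\sigma y,X)$. Only odd $q$ occur. We have $(\mathsf h_q\varphi)'=-\sqrt{q+1}\,\mathsf h_{q+1}\varphi$, and Cram\'er's inequality $|\mathsf h_q(y)|\le1.09\,e^{y^2/4}$ implies $|\mathsf h_{q+1}\varphi|\le1$. So $|\mathsf h_q(y)\varphi(y)|\le\sqrt{q+1}\,|y|$ for odd $q$, and
\[
|A_q(X)|\le C\sqrt{q+1}\,h^2/\sigma^2 .
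\]
The term of degree one in $b_0$ is $\E[(A_1/\sigma)XX']b_0$. Since $\Pi b_0=0$, we may replace $XX'$ by $XX'-I$. By \eqref{eq:bessel}, its mean square is then at most $2\E[A_1^2/\sigma^2]/d\le Ch^4/d$. Here we use that $\E\sigma^{-6}$ is bounded for $d\ge7$.

Let $\widetilde X$ be an independent copy of $X$, and let $\varrho$ be the cosine of the angle between them. The variable $\varrho$ is independent of the two norms. By Parseval's identity, the terms of higher degree have total mean square
\[
\sum_{q\ge3}\E[X'\widetilde X\,A_q(X)A_q(\widetilde X)\varrho^q]\ \le\ Ch^4d\,(\E\sigma^{-1})^2\,\E\frac{\varrho^4}{(1-\varrho^2)^2}.
\]
The ratio $\varrho^2/(1-\varrho^2)$ is distributed as a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom. The last expectation thus equals $3/\{(d-3)(d-5)\}$, which proves \eqref{eq:bias}.

Finally, let $F_u(t,x)=\pi(t,x)\varphi(ut/h)/h$ and $g_u=\Pi\,\E[XF_u(X'b_0,X)]$. Then $\Pi\nabla S(\theta)=g_{1/\|b_0\|}$, so
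\[
\|\Pi\nabla S(\theta)\|\le\|g_1\|+\int_{1/R}^R\|\partial_ug_u\|\,du .
\]
Both $F_u$ and $\partial_uF_u$ satisfy the conditions of \eqref{eq:bias}, uniformly over $u\in[1/R,R]$. The right side is therefore $O_p(h^2/\sqrt d)$. With \eqref{eq:basic}, this gives the required rate. No constant depends on $\chi\in\mathcal S$. \qed

\subsection{Proof of Proposition \ref{pp:x}}\label{app:x}

Since $\|A\|\le K_0$, it suffices to bound $\E|v'U|^5$ for unit $v$, and $\Var(U'MU)$ for symmetric $M$.

In case (i), the first bound is Rosenthal's inequality. For the second, the terms $U_a'M_{aa}U_a$ and $2U_a'M_{aa'}U_{a'}$, $a<a'$, are mutually uncorrelated. Each has variance at most a constant times the squared Frobenius norm of its block of $M$.

In case (ii), linear $f$ gives $\E[UU']\preceq K_0I$. Hence $\Var(U'MU)\le4K_0\E\|MU\|^2\le4K_0^2\|M\|_F^2$. Taking $f=(v'U)^2$ and then $f=(v'U)^3$ bounds the fourth and sixth moments of $v'U$. \qed

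\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

Bobkov, S. G., G. P. Chistyakov, and F. G\"otze (2020). Normal approximation for weighted sums under a second-order correlation condition. \emph{Annals of Probability} 48, 1202--1219.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{Journal of Econometrics} 32, 189--218.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.

Chang, Y., J. Y. Park, and G. Yan (2025). Slope consistency of quasi-maximum likelihood estimator for binary choice models. arXiv:2505.02327.

Chen, S., S. Khan, and X. Tang (2016). Informational content of special regressors in heteroskedastic binary response models. \emph{Journal of Econometrics} 193, 162--182.

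Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. \emph{Annals of Statistics} 12, 793--815.

Dobriban, E. and S. Wager (2018). High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Annals of Statistics} 46, 247--279.

Fox, J. T. (2007). Semiparametric estimation of multinomial discrete-choice models using a subset of choices. \emph{RAND Journal of Economics} 38, 1002--1019.

Hall, P. and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Annals of Statistics} 21, 867--889.

Honor\'e, B. E. and A. Lewbel (2002). Semiparametric binary choice panel data models without strictly exogeneous regressors. \emph{Econometrica} 70, 2053--2063.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.

Khan, S. (2013). Distribution free estimation of heteroskedastic binary response models using probit/logit criterion functions. \emph{Journal of Econometrics} 172, 168--182.

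Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Annals of Statistics} 41, 464--483.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17, 1009--1052.

Liu, N., Y. Liu, Y. Sasaki, and Y. Wan (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics} 3, 205--228.

Manski, C. F. (1985). Semiparametric analysis of discrete response: Asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics} 27, 313--333.

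Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 357--362.

Manski, C. F. (1988). Identification of binary response models. \emph{Journal of the American Statistical Association} 83, 729--738.

Mukherjee, D., M. Banerjee, and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49, 3324--3357.

Ruud, P. A. (1983). Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models. \emph{Econometrica} 51, 225--228.

Steinberger, L. and H. Leeb (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. \emph{Bernoulli} 24, 565--591.

Sur, P. and E. J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences} 116, 14516--14525.

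Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices} 2018, 6254--6289. arXiv:1606.03557.

\endgroup
\end{document}
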